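# A Short Privacy Proof for Matrix Factorization with Secure Aggregation and Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

DPMF-RP is a federated matrix factorization algorithm built from sparse random projection, the Poisson binomial mechanism (PBM) and secure aggregation (SecAgg). Its main theorem is a Rényi differential privacy (RDP) guarantee. The difficulty of that theorem lies in an imported bound on the divergence between two sums of independent, non-identically distributed bits. The existing proof of the bound passes to extreme parameters, discards half of the users, and estimates two likelihood ratios separately. We give a direct proof that needs none of these steps. Exchanging two summation variables shows that the likelihood ratio equals one plus the conditional expectation of an average of bounded martingale differences, and Hoeffding's lemma finishes the argument. The proof covers every order $\alpha>1$ and every number of users. It replaces the unspecified constant of the theorem by $C_0=16$ per iteration, and its constant for a single sum of bits is optimal.

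## 1. Introduction

Matrix factorization (MF) predicts ratings from low-dimensional user and item factors (Koren et al., 2009). In its federated form, the ratings stay with the users, and a server trains the item factors from their gradients. Since gradients can reveal ratings, they are randomized before transmission.

Secure aggregation (Bonawitz et al., 2017) shows the server only the sum of the randomized messages, so the randomness of each user also protects the others. The Poisson binomial mechanism (Chen et al., 2022) is designed for this setting. DPMF-RP (Anonymous, n.d.) applies it to randomly projected MF gradients. The main result of that paper, its Theorem 4.1, states that the RDP loss is at most proportional to the size of the projected gradient divided by the number $N$ of participants.

The factor $1/N$ is the substance of the theorem. The DPMF-RP paper takes it from Chen et al. (2022), whose proof works through several reductions to a population of identical users. For identical users, symmetry makes the likelihood ratio an average of $N$ terms. We therefore ask: *can the likelihood ratio be averaged over the users without first making them identical?*

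It can. Whatever the distributions of the bits, their sum is unchanged when two of them are exchanged. This moves the effect of the changed user onto any other user's bit, at the price of a bounded weight. Averaging over the $N$ choices gives the factor $1/N$.

This paper makes the following contributions:

- We prove an exact exchange identity for the likelihood ratio of two sums of bits that differ in one summand.
- We deduce the privacy theorem of DPMF-RP with an explicit constant. The only outside tools are Jensen's inequality, Hoeffding's lemma, and the composition and post-processing rules of RDP.
- We show that the constant obtained for a single sum of bits cannot be lowered.

## 2. Literature Review

**Privacy of PBM.** The closest work is Chen et al. (2022, Section 3.1 of the arXiv version). They split each binomial variable into bits and use quasi-convexity to push all success probabilities to the ends of their interval. They then keep a half of the users who share one endpoint. Two divergences remain, which they bound through the sub-Gaussian norms of a likelihood ratio and of its reciprocal. We keep their splitting into bits and their idea of bounding an exponential moment of the likelihood ratio.

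**Amplification by shuffling.** A sum of bits carries the same information as the shuffled bits, so scalar PBM is closely related to the protocol of Cheu et al. (2019). Erlingsson et al. (2019) swap the changed input into a random position, bound the posterior of that position at each step, and apply amplification by subsampling followed by composition. Their Remark 1 gives another route to the scalar bound, up to a constant. Our exchange is a relative of their swap, but it is only a change of variables in a finite sum. Later analyses extract a random number of identically distributed users, through a privacy blanket (Balle et al., 2019) or through clones (Feldman et al., 2021; 2023; Girgis et al., 2021). They must then control that random number.

**Likelihood ratio identities.** When all users are identical under the reference distribution, Girgis et al. (2021) use the fact that the likelihood ratio is linear in the histogram, and hence sub-Gaussian. For mixed populations, Shvets (2026, Lemma 4.2) writes the ratio as a conditional expectation of the changed user's own ratio and studies it asymptotically.

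Both formulas are special cases of our exchange identity when the messages are bits. We have not seen its weighted form, for non-identical users, in earlier work. That form is what makes the reductions unnecessary.

## 3. Preliminaries

### 3.1. Federated Matrix Factorization

There are $n$ users, $m$ items and a rating matrix $R\in\mathbb R^{n\times m}$. Given item factors $V\in\mathbb R^{m\times k}$, user $i$ computes a local factor $u_i$ and then a gradient $\nabla V^i\in\mathbb R^{m\times k}$. The formulas are equations (5), (16) and (17) of Anonymous (n.d.). We use only that $\nabla V^i$ is a function of $V$ and row $i$ of $R$.

Two rating matrices are *neighboring* if they differ in at most one row. This includes matrices that differ in one entry.

### 3.2. Differential Privacy

**Definition 3.1** (Mironov, 2017)**.** For $\alpha>1$, let
$$
D_\alpha(\nu\|\mu)=\frac1{\alpha-1}\log\mathbb E_\mu\left[\left(\frac{d\nu}{d\mu}\right)^\alpha\right].
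$$
A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal M(R')\|\mathcal M(R))\le\epsilon$ for all neighboring $R,R'$.

The DPMF-RP paper prints the prefactor as $1/\alpha$. That quantity is smaller, so our upper bounds hold for it as well.

We use two standard rules (Mironov, 2017).

- *Post-processing:* a function of the output of an $(\alpha,\epsilon)$-RDP mechanism is $(\alpha,\epsilon)$-RDP.
- *Composition:* if the $t$-th mechanism in a sequence is $(\alpha,\epsilon_t)$-RDP for every value of the earlier outputs, then the sequence is $(\alpha,\sum_t\epsilon_t)$-RDP.

### 3.3. Sparse Random Projection

The projection $S\in\{-1,0,1\}^{p\times m}$ is a random matrix with one nonzero entry per column. Let $p'\le 2p$ be the least power of two with $p'\ge p$, and pad $S$ with zero rows to obtain $S'\in\mathbb R^{p'\times m}$. Let $H$ be the orthogonal Walsh–Hadamard matrix of order $p'$, whose entries are $\pm1/\sqrt{p'}$. Let $D_\xi$ be a diagonal matrix of signs. DPMF-RP projects and flattens a gradient by multiplying it by $HD_\xi S'$.

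### 3.4. The Poisson Binomial Mechanism

Scalar PBM has a clipping threshold $c>0$ and parameters $\theta\in[0,\frac14]$ and $q\in\mathbb N$. On input $x\in[-c,c]$ it returns a sample from
$$
\mathrm{Binom}\left(q,\ \frac12+\frac{\theta x}{c}\right).
$$
The range $[-c,c]$ is part of the definition of the mechanism, and an input outside it is understood to be clipped (see Section 4.2.2). The output is therefore a sum of $q$ independent bits whose means lie in $[\frac12-\theta,\frac12+\theta]$.

### 3.5. Secure Aggregation

As in the earlier RDP analyses, SecAgg is treated as an ideal primitive that reveals the sum of the messages and nothing else.

### 3.6. Hoeffding's Lemma

If a random variable $W$ has mean zero and takes values in an interval of length $\rho$, then for all real $t$ (Hoeffding, 1963),
$$
\mathbb E\,e^{tW}\le e^{t^2\rho^2/8}. \tag{1}
$$

## 4. Proposed Method

### 4.1. Differentially Private Matrix Factorization

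Algorithm 1 restates Algorithm 2 of Anonymous (n.d.). Here $N=\beta n$ is the number of participants per iteration, and $\Delta_1>0$ is a fixed public parameter.

> **Algorithm 1** DPMF-RP
>
> Initialize $S$, $D_\xi$ and $V$ independently of $R$, and set $B=SV$. For $t=1,\dots,T$:
>
> 1. The server samples a set $\mathcal A_t$ of $N$ users, independently of $R$, and sends them $B$.
> 2. Each $i\in\mathcal A_t$ computes $\nabla V^i$ at $V=S^\top B$ and forms $G^i=HD_\xi S'\,\nabla V^i\in\mathbb R^{p'\times k}$.
> 3. Each $i\in\mathcal A_t$ applies scalar PBM with $c=\Delta_1/\sqrt{p'}$ independently to every entry of $G^i$, obtaining $Z^i$.
> 4. The server receives $\sum_{i\in\mathcal A_t}Z^i$ through SecAgg. It centers, rescales and unflattens this sum, and takes an Adam step on $B$.

The *server's view* consists of the initialization, the sets $\mathcal A_t$ and the $T$ aggregates. It determines the trained item factors. The user factors stay on the users' devices.

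### 4.2. Privacy Analysis

#### 4.2.1. RDP Guarantee

The following is Theorem 4.1 of Anonymous (n.d.), with its constant made explicit.

**Theorem 4.1.** *Let $\alpha>1$. Each iteration of Algorithm 1 is $(\alpha,\epsilon)$-RDP with*
$$
\epsilon=C_0\,\frac{\theta^2}{(1-2\theta)^4}\left(\frac{\alpha^2}{\alpha-1}\right)\frac{qpk}{\beta n} \tag{2}
$$
*and $C_0=16$. The server's view of all $T$ iterations satisfies the same bound with $C_0=16T$.*

*Proof.* We first treat a single sum of bits. Let $P_1,\dots,P_N$ and $Q$ be probability mass functions on $\{0,1\}$ with all values in $[\frac12-\theta,\frac12+\theta]$. Let $X_i\sim P_i$ be independent, and put $Y=X_1+\dots+X_N$. Write $\mu$ for the law of $Y$, and $\nu$ for the law of the sum when $P_1$ is replaced by $Q$. Set $g=Q-P_1$ and
$$
W_i=\frac{P_i(X_1)}{P_1(X_1)}\cdot\frac{g(X_i)}{P_i(X_i)},\qquad \overline W=\frac1N\sum_{i=1}^N W_i .
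$$
We need two facts about these variables, each proved in a few lines in Appendix A. The first says that every $W_i$ represents the same likelihood ratio.

**Lemma 4.2** (Exchange identity)**.** *For all $1\le i\le N$ and $0\le y\le N$,*
$$
\frac{\nu(y)}{\mu(y)}=1+\mathbb E[W_i\mid Y=y].
$$

The second says that their average is small.

**Lemma 4.3** (Exponential moment)**.** *For all real $\alpha$,*
$$
\mathbb E\,e^{\alpha\overline W}\le\exp\left(\frac{8\alpha^2\theta^2}{(1-2\theta)^4N}\right).
$$

Average the exchange identity over $i$, then use $1+x\le e^x$ and Jensen's inequality:
$$
\mathbb E\left[\left(\frac{\nu(Y)}{\mu(Y)}\right)^\alpha\right]
=\mathbb E\left[\big(1+\mathbb E[\overline W\mid Y]\big)^\alpha\right]
\le\mathbb E\,e^{\alpha\mathbb E[\overline W\mid Y]}
\le\mathbb E\,e^{\alpha\overline W}.
$$
The exponential moment bound now gives
$$
D_\alpha(\nu\|\mu)\le\epsilon_*:=\frac{8\theta^2}{(1-2\theta)^4}\left(\frac{\alpha^2}{\alpha-1}\right)\frac1N. \tag{3}
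$$

Now consider one iteration on neighboring matrices $R,R'$. Fix the initialization, the sampled sets and the earlier aggregates. Then $B$ is fixed, so the law of $Z^i$ differs between $R$ and $R'$ for at most one participant, whom we label $1$. Write every entry of every $Z^i$ as a sum of $q$ independent bits. For each entry and each $l\le q$, add the $l$-th bits of the $N$ participants. This produces $qp'k$ independent sums, each satisfying (3), and the aggregate is a function of them.

By composition and post-processing, the iteration has RDP parameter at most $qp'k\,\epsilon_*\le 2qpk\,\epsilon_*$. This is (2) with $C_0=16$. The initialization and the sampled sets do not depend on the ratings, so composition over the iterations gives $C_0=16T$ for the whole view. $\square$

#### 4.2.2. Scope of the Guarantee

Two points are left implicit in the original statement.

**Number of iterations.** The original bound does not display $T$, and its proof composes over the coordinates of one iteration. It can be read as a per-iteration bound, or as a bound whose constant depends on $T$. Theorem 4.1 proves both readings.

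A constant independent of $T$ is impossible for the server's view in general. To see this, fix the initialization, take $\beta=1$ and set the learning rate to zero. The $T$ aggregates are then independent and identically distributed, so their divergence is $T$ times that of one aggregate. The latter is positive whenever the changed ratings change an input of PBM.

**Range of the inputs.** The original proof, like ours, needs the inputs of PBM to lie in $[-c,c]$, and the DPMF-RP paper lists this as a property of its flattening step. Every column of $HD_\xi S'$ is a column of $H$ up to sign, so
$$
|G^i_{ab}|\le\frac1{\sqrt{p'}}\sum_{j=1}^m|\nabla V^i_{jb}|.
$$
Hence no clipping occurs when the entrywise $\ell_1$ norm of $\nabla V^i$ is at most $\Delta_1$. A sensitivity bound alone controls only differences of gradients, which is why Section 3.4 makes the clipping explicit. With this convention, Theorem 4.1 needs no assumption on the size of the gradients.

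### 4.3. Comparison with the Earlier Proof

Table 1 lists the steps of the two proofs. Lemma numbers in the middle column refer to the arXiv version of Chen et al. (2022).

*Table 1. Steps in the two proofs of the privacy bound.*

| Step | Earlier proof | This proof |
|---|---|---|
| Split into bits and compose | Used | Used |
| Pass to extreme parameters | Lemma 3.5 | Not needed |
| Discard half of the users, leaving two cases | Lemma 3.6 | Not needed |
| Express the likelihood ratio | Binomial calculation | Exchange two variables |
| Bound the divergence through the ratio | Lemma 3.7, by sub-Gaussian norms | $1+x\le e^x$ and Jensen |
| Estimate the ratio | Lemma 3.8, first part | Hoeffding's lemma |
| Estimate its reciprocal | Lemma 3.8, second part | Not needed |

The reciprocal is not needed because $P_1$ and $Q$ are arbitrary in (3). One calculation covers both directions of the divergence.

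## 5. Tightness Analysis

The shorter argument loses nothing in the constant for a single sum.

**Proposition 5.1.** *For every $N\ge1$, the constant $8$ in (3) is the smallest one that is valid for all $\alpha>1$, all $\theta\in(0,\frac14]$ and all admissible $P_1,\dots,P_N,Q$.*

The proof is in Appendix B. The further factor of two in $C_0=16$ comes only from padding. When $p$ is a power of two, Theorem 4.1 holds with $C_0=8$ per iteration.

## 6. Conclusion and Future Work

The privacy theorem of DPMF-RP follows from one change of variables and Hoeffding's lemma, with no reduction to identical users. The proof of the exchange identity uses only that the released statistic is symmetric in the users, so the identity also holds for histograms of fully supported messages over any finite alphabet. Its weights become large when the users' distributions are far apart. It would be interesting to know whether a modified exchange gives sharp shuffling bounds in that regime.

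## References

Anonymous. Differentially private matrix factorization with secure aggregation and random projection. Manuscript submitted to ICML, n.d.

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Balle, B., Bell, J., Gascón, A., and Nissim, K. The privacy blanket of the shuffle model. In *CRYPTO*, 2019. arXiv:1903.02837.

Bonawitz, K., Ivanov, V., Kreuter, B., Marcedone, A., McMahan, H. B., Patel, S., Ramage, D., Segal, A., and Seth, K. Practical secure aggregation for privacy-preserving machine learning. In *ACM CCS*, pp. 1175–1191, 2017.

Chen, W.-N., Özgür, A., and Kairouz, P. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. In *ICML*, pp. 3490–3506, 2022. Also arXiv:2207.09916, under the title "The Poisson binomial mechanism for secure and private federated learning".

Cheu, A., Smith, A., Ullman, J., Zeber, D., and Zhilyaev, M. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

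Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K., and Thakurta, A. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*, 2019. arXiv:1811.12469.

Feldman, V., McMillan, A., and Talwar, K. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021. arXiv:2012.12803.

Feldman, V., McMillan, A., and Talwar, K. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. In *SODA*, 2023. arXiv:2208.04591.

Girgis, A. M., Data, D., Diggavi, S., Suresh, A. T., and Kairouz, P. On the Rényi differential privacy of the shuffle model. In *ACM CCS*, 2021. arXiv:2105.05180.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Koren, Y., Bell, R., and Volinsky, C. Matrix factorization techniques for recommender systems. *Computer*, 42(8):30–37, 2009.

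Mironov, I. Rényi differential privacy. In *IEEE CSF*, pp. 263–275, 2017.

Shvets, A. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

## A. Proof of the Privacy Bound

### A.1. Proof of Lemma 4.2 (Exchange Identity)

Let $\Omega_y$ be the set of $x\in\{0,1\}^N$ with $x_1+\dots+x_N=y$. By definition,
$$
\nu(y)-\mu(y)=\sum_{x\in\Omega_y}g(x_1)\prod_{j\ne1}P_j(x_j)=\mathbb E\big[W_1\mathbf 1_{\{Y=y\}}\big].
$$
For $i\ge2$, exchanging $x_1$ and $x_i$ is a bijection of $\Omega_y$, so the same sum equals
$$
\sum_{x\in\Omega_y}g(x_i)P_i(x_1)\prod_{j\ne1,i}P_j(x_j)=\mathbb E\big[W_i\mathbf 1_{\{Y=y\}}\big].
$$
Divide by $\mu(y)>0$. $\square$

### A.2. Proof of Lemma 4.3 (Exponential Moment)

Condition on $X_1,\dots,X_{i-1}$. This fixes the weight $a=P_i(X_1)/P_1(X_1)$, which is identically $1$ when $i=1$. Since $g(0)+g(1)=0$, the variable $W_i=a\,g(X_i)/P_i(X_i)$ has conditional mean zero. Its two possible values differ by
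$$
\frac{a\,|g(1)|}{P_i(0)P_i(1)}=\frac{|g(1)|}{P_1(X_1)\,P_i(1-X_1)}\le\frac{2\theta}{(\frac12-\theta)^2}=:\rho .
$$
As in the usual proof of the inequality of Azuma (1967), apply (1) conditionally with $t=\alpha/N$ to $W_N,W_{N-1},\dots,W_1$ in turn. This gives
$$
\mathbb E\,e^{\alpha\overline W}\le\exp\left(\frac{\alpha^2\rho^2}{8N}\right)=\exp\left(\frac{8\alpha^2\theta^2}{(1-2\theta)^4N}\right).\qquad\square
$$

## B. Proof of Proposition 5.1

Take $P_1=\dots=P_N=\mathrm{Ber}(\frac12-\theta)$ and $Q=\mathrm{Ber}(\frac12+\theta)$. The variables $W_i=g(X_i)/P_1(X_i)$ are then independent, and $\overline W$ is a function of $Y$. Lemma 4.2 therefore gives $\nu(Y)/\mu(Y)=1+\overline W$. Moreover,
$$
\mathbb E\,\overline W=0,\qquad \mathbb E\,\overline W^2=\frac{16\theta^2}{(1-4\theta^2)N},\qquad|\overline W|\le8\theta .
$$
Fix $\alpha$ and $N$, and let $\theta\to0$. Taylor expansion of $(1+\overline W)^\alpha$ yields
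$$
D_\alpha(\nu\|\mu)=\frac{8\alpha\theta^2}{N}+O(\theta^3).
$$
Any constant that can replace $8$ in (3) is thus at least $8(\alpha-1)/\alpha$. Letting $\alpha\to\infty$ proves the claim. $\square$
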